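\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\setlist{nosep,leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bQ}{\mathbf{Q}}
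\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\inner}[2]{\langle #1,\, #2 \rangle}

\title{\LARGE \bf Byzantine-Resilient Decentralized Optimization with an Optimal Error Floor via Cauchy Edge Retention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider strongly convex stochastic optimization over a network in which each honest agent places weight at most $\delta$ on Byzantine neighbors and the honest subgraph has algebraic connectivity at least $\gamma$. Dezhboro et al.\ recently analyzed clipped gradient tracking in this setting. Their guarantee holds over a fixed horizon $K$, and the admissible $\delta$ shrinks like $K^{-1/2}$. We remove the horizon by changing the defense: each agent retains its edges with Cauchy weights, scaled so that the discarded weight is exactly $\delta$. This rule has the best possible robust-summation constant, which answers an open question of Gaucher, Dieuleveut, and Hendrikx. With momentum, it gives an averaging routine that works whenever $2\delta<\gamma$. Away from this threshold the routine needs $\cO(\gamma^{-1/2})$ rounds per halving of the disagreement and has relative squared bias $\cO(\delta/\gamma)$. The previous guarantees were $4\delta<\gamma$, $\cO(\gamma^{-1})$, and $\cO(\delta/\gamma^2)$, and we prove matching lower bounds for all three quantities. The resulting optimization method comes within $\varepsilon$ of an error floor $\cO(\delta\zeta_*^2/(\gamma\mu))$ in $\tilde{\cO}(\sqrt{\kappa/\gamma}\,\log(1/\varepsilon))$ rounds, where $\zeta_*$ is the gradient heterogeneity at the optimum and $\kappa=L/\mu$. It tolerates $\delta$ of order $\gamma/\kappa$ for convex local objectives and of order $\gamma/\kappa^2$ in general. The floor and the budget $\gamma/\kappa$ are optimal up to constants among all algorithms.
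\end{abstract}

\section{Introduction}\label{sec:intro}
In decentralized learning and multi-agent control, $n$ agents minimize the average of their local objectives by exchanging messages along the edges of a graph. Some agents may be \emph{Byzantine} and send whatever they like. Two numbers describe the resulting network: the largest mixing weight $\delta$ that an honest agent gives to Byzantine neighbors, and the algebraic connectivity $\gamma$ of the honest subgraph. We ask how large $\delta$ may be, how accurately the honest agents can then optimize, and how much they must communicate.

The fault model goes back to Lamport et al.\ \cite{lamport}. With a trusted server, heterogeneous data force a squared error proportional to the fraction of adversaries \cite{karimireddy,allouah}, and accelerated methods attain this error \cite{gaucher26}. Less is known on sparse graphs. ClippedGossip \cite{he} has a squared error proportional to $\delta/\gamma^2$ when $\delta=\cO(\gamma^2)$, using clipping radii that depend on which neighbors are honest. Gaucher et al.\ \cite{gaucher25} give an implementable rule for $4\delta<\gamma$, again with squared bias of order $\delta/\gamma^2$. They show that $2\delta<\gamma$ is necessary and ask for a practical rule that closes the gap.

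Our starting point is the work of Dezhboro et al.\ \cite{dezhboro}, who combine gradient tracking with fixed-radius clipping, random edge dropout, and a leak in the tracker. Their main theorem for partial isolation, the regime in which Byzantine edges stay active, gives linear convergence to a neighborhood as long as no honest message is clipped. They guarantee this event for $K$ iterations by taking a clipping radius of order at least $\sqrt K$ and requiring $\delta=\cO(\gamma/(\kappa\sqrt{n_\cH K}))$, where $n_\cH$ counts the honest agents. The neighborhood therefore grows with $K$, and no fixed $\delta>0$ is covered for all time. The certified rate is of order $\kappa/\gamma^2$ rounds per halving of the error, or slower (Remark~\ref{rem:compare}).

We keep their assumptions on the objectives, the oracle, and the adversary, and we redesign the algorithm. An agent that receives a message at distance $r$ from its own retains the fraction $\tau^2/(\tau^2+r^2)$ of that edge. It picks the scale $\tau$ in each round so that the total discarded weight equals $\delta$. The error of this rule is controlled by the Dirichlet energy of the honest agents for every realization, so no good event is needed. The Dirichlet energy is also the objective that accelerated gossip minimizes. The adversary thus acts as a relative gradient error in Nesterov's method, and this error is tolerable whenever $2\delta<\gamma$.

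The paper makes four contributions.
\begin{enumerate}[label=(\roman*)]
\item We show that Cauchy retention is a robust summation rule with the optimal constant $\rho=1$ (Proposition~\ref{prop:retention}). It needs only the message distances and one scalar root search. This answers the question in \cite[Sec.~3.4]{gaucher25}.
\item We construct \emph{Accelerated Cauchy Gossip} (ACG), which improves the breakdown threshold, the bias, and the round complexity of robust averaging at the same time (Theorem~\ref{thm:acg}, Table~\ref{tab:compare}).
\item We prove that the optimization method built on it, ACG-Opt, converges at an accelerated linear rate to a floor of order $\delta\zeta_*^2/(\gamma\mu)$. The bound holds at every iteration, under a budget on $\delta$ that depends neither on the horizon nor on the number of agents (Theorem~\ref{thm:main}, Corollary~\ref{cor:complexity}).
\item We prove matching worst-case lower bounds for the three averaging guarantees, for the floor, and for the budget with convex local objectives (Propositions~\ref{prop:lb_avg} and~\ref{prop:lb_opt}).
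\end{enumerate}

\begin{table}[t]
\centering
\begin{tabular}{lccc}
\toprule
 & Admissible $\delta$ & Squared-bias factor & Rounds \\
\midrule
ClippedGossip \cite{he} (oracle radii) & $\cO(\gamma^2)$ & $\delta/\gamma^2$ & $1/\gamma$\\
CS$_+$ robust gossip \cite{gaucher25} & $<\gamma/4$ & $\delta/\gamma^2$ & $1/\gamma$\\
ACG (Theorem~\ref{thm:acg}) & $<\gamma/2$ & $\delta/\gamma$ & $1/\sqrt\gamma$\\
Limit (Proposition~\ref{prop:lb_avg}) & $<\gamma/2$ & $\delta/\gamma$ & $1/\sqrt\gamma$\\
\bottomrule
\end{tabular}
\caption{Network dependence of robust gossip, for weights whose Laplacian has norm of order one. The last two columns give orders of magnitude when $\delta$ is at most half of its admissible limit.}
\label{tab:compare}
\end{table}

\textbf{Related work.} The closest work is \cite{gaucher25}. From it we take the notion of robust summation and the idea of bounding the gossip error by the Dirichlet energy. Cauchy weights and scale equations are classical tools of robust statistics \cite{holland,huber}; what is new here is their calibration to $\delta$ and the resulting inequality. Other defenses for sparse graphs use total-variation penalties \cite{peng} or iterative filtering \cite{wu}. Zhang et al.\ \cite{zhang} obtain exact convergence by identifying the adversaries, in a contamination model with homogeneous honest data. The reduction from robust learning to approximate averaging appears in \cite{elmhamdi,farhadkhani}.

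Without adversaries, accelerated gossip is standard \cite{liu,scaman}, and Sun and Yuan \cite{sun} combine it with a stochastic version of Nesterov's method \cite{nesterov}, as we do. Centralized acceleration without an inflated error floor is studied in \cite{jambulapati,shi,gaucher26}. For smooth convex local objectives, the accelerated server-based method of \cite{gaucher26} tolerates a Byzantine fraction of order $\kappa^{-3/2}$. Our theorem raises this to the optimal order $\kappa^{-1}$ (Remark~\ref{rem:takeaways}). We are not aware of an earlier Byzantine-resilient gossip method with a $\gamma^{-1/2}$ round complexity.

\section{Problem Setting and ACG-Opt}\label{sec:setting}
This section fixes the model, defines the retention rule, and states the two algorithms.

\subsection{Network and Agents}
The agents $\{1,\dots,n\}$ communicate in synchronous rounds over an undirected graph. They are split into an unknown Byzantine set $\cB$ and an honest set $\cH$ of size $n_\cH\ge2$. The goal is to solve
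\[
\min_{x\in\R^d}\ f(x)\triangleq\frac1{n_\cH}\sum_{i\in\cH}f_i(x).
\]
A Byzantine agent may send different vectors to different neighbors. Its messages may depend on all problem data and on all randomness realized so far, including the current gradient samples, but not on future samples.

\begin{assumption}[Smoothness]\label{as:smooth}
For $i\in\cH$, the gradient $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}[Strong convexity]\label{as:convex}
The function $f$ is $\mu$-strongly convex. We write $x^*$ for its minimizer, $f^*=f(x^*)$, and $\kappa=L/\mu$.
\end{assumption}

\begin{assumption}[Stochastic oracle]\label{as:oracle}
Let $\cG^k$ be the $\sigma$-algebra of everything realized before the samples of iteration $k$ are drawn. Given $\cG^k$, these gradient samples are mutually independent and unbiased, and each has variance at most $\sigma^2$.
\end{assumption}

For a family $v=(v_i)_{i\in\cH}$ of vectors, we write $\bar v$ for its mean and
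\[
D(v)\triangleq\Big(\frac1{n_\cH}\sum_{i\in\cH}\|v_i-\bar v\|^2\Big)^{1/2}
\]
for its \emph{spread}. The spread is a seminorm, and $D(v)^2\le n_\cH^{-1}\sum_i\|v_i\|^2$.

\begin{definition}[Heterogeneity parameters]\label{def:het}
Numbers $\zeta_*,\Lambda\ge0$ are heterogeneity parameters of the problem if
\begin{equation}\label{eq:het}
D\big((\nabla f_i(x))_{i\in\cH}\big)\le\zeta_*+\Lambda\sqrt{2\mu\,(f(x)-f^*)}\qquad\text{for all }x\in\R^d.
\end{equation}
\end{definition}

The case $\Lambda=0$ is the uniform heterogeneity bound assumed in \cite{he,gaucher25}. In general, \eqref{eq:het} adds nothing to the assumptions above.

\begin{lemma}[Heterogeneity from smoothness]\label{lem:het}
Under Assumptions~\ref{as:smooth} and~\ref{as:convex}, inequality~\eqref{eq:het} holds with $\zeta_*^2=n_\cH^{-1}\sum_i\|\nabla f_i(x^*)\|^2$ and $\Lambda=\kappa$. If every $f_i$ is convex, it holds with the same $\zeta_*$ and $\Lambda=\sqrt\kappa$.
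\end{lemma}
\begin{proof}
The left side of~\eqref{eq:het} is at most $\zeta_*+\sqrt J$, where $J=n_\cH^{-1}\sum_i\|\nabla f_i(x)-\nabla f_i(x^*)\|^2$. In general, $J\le L^2\|x-x^*\|^2\le2\mu\kappa^2(f(x)-f^*)$. A convex $L$-smooth $f_i$ satisfies
\[
\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2L\big(f_i(x)-f_i(x^*)-\inner{\nabla f_i(x^*)}{x-x^*}\big)
\]
by \cite[Thm.~2.1.5]{nesterov}. Averaging over $i$ gives $J\le2\mu\kappa(f(x)-f^*)$.
\end{proof}

\subsection{Base Mixing Matrix}
Let $W$ be a symmetric doubly stochastic matrix supported on the edges and the diagonal. The \emph{honest Laplacian} $\bL\in\R^{n_\cH\times n_\cH}$ has off-diagonal entries $-W_{ij}$ and zero row sums, so $0\preceq\bL\preceq2I$. In the notation of \cite{dezhboro}, $\bL=I-\hat W$. We call $\cB$ \emph{$(\delta,\gamma)$-admissible} if
\[
\max_{i\in\cH}\sum_{j\in\cB}W_{ij}\le\delta\qquad\text{and}\qquad\lambda_2(\bL)\ge\gamma,
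\]
where $\lambda_2$ is the second smallest eigenvalue.

\begin{assumption}[Connectivity of the honest subgraph]\label{as:network}
The agents know numbers $\delta,\gamma$ with $0<2\delta<\gamma$ for which $\cB$ is $(\delta,\gamma)$-admissible.
\end{assumption}

We use the abbreviations
\begin{equation}\label{eq:chi}
\varrho\triangleq\sqrt{2\delta/\gamma},\qquad\omega\triangleq1-\varrho,\qquad\chi\triangleq12\varrho/\omega .
\end{equation}
If $4\delta\le\gamma$, then $\omega>1/4$ and $\chi^2=\Theta(\delta/\gamma)$.

\subsection{Cauchy Edge Retention}
\begin{definition}[Cauchy retention]\label{def:retention}
Suppose that agent $i$ holds $q_i$ and receives $\hat q_j$ from each neighbor $j$. Put $\Delta_j=\hat q_j-q_i$ and $r_j=\|\Delta_j\|$. If $\sum_{j:\,r_j>0}W_{ij}\le\delta$, set $\cS_i=0$. Otherwise, let $\tau>0$ solve
\begin{equation}\label{eq:scale}
\sum_jW_{ij}\,\frac{r_j^2}{\tau^2+r_j^2}=\delta,
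\end{equation}
and set
\[
p_j=\frac{\tau^2}{\tau^2+r_j^2},\qquad\cS_i=\sum_jW_{ij}\,p_j\,\Delta_j .
\]
All sums run over the neighbors of $i$.
\end{definition}

The left side of~\eqref{eq:scale} decreases strictly and continuously from $\sum_{j:\,r_j>0}W_{ij}$ to $0$. Hence $\tau$ exists and is unique.

\begin{proposition}[Optimal robust summation]\label{prop:retention}
If $\sum_{j\in\cB}W_{ij}\le\delta$, then for arbitrary messages
\begin{equation}\label{eq:robustsum}
\Big\|\cS_i-\sum_{j\in\cH}W_{ij}\Delta_j\Big\|^2\le\delta\sum_{j\in\cH}W_{ij}\|\Delta_j\|^2 .
\end{equation}
\end{proposition}
\begin{proof}
In the first case of Definition~\ref{def:retention}, the nonzero terms have total weight at most $\delta$, and~\eqref{eq:robustsum} follows from Cauchy--Schwarz. In the second case we use the two identities
\begin{equation}\label{eq:identities}
\sum_jW_{ij}(1-p_j)=\delta,\qquad\tau^2(1-p_j)=p_jr_j^2 .
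\end{equation}
The second identity gives $p_jr_j=\sqrt{1-p_j}\cdot\tau\sqrt{p_j}$. The norm in~\eqref{eq:robustsum} is therefore at most
\[
\sum_{j\in\cB}W_{ij}\sqrt{1-p_j}\cdot\tau\sqrt{p_j}+\sum_{j\in\cH}W_{ij}\sqrt{1-p_j}\cdot r_j\sqrt{1-p_j}.
\]
By Cauchy--Schwarz and the first identity, the square of this sum is at most
\begin{equation}\label{eq:cs}
\delta\Big(\tau^2\sum_{j\in\cB}W_{ij}p_j+\sum_{j\in\cH}W_{ij}(1-p_j)r_j^2\Big).
\end{equation}
The retained Byzantine weight is at most the discarded honest weight, because
\[
\sum_{j\in\cB}W_{ij}p_j\le\delta-\sum_{j\in\cB}W_{ij}(1-p_j)=\sum_{j\in\cH}W_{ij}(1-p_j).
\]
Multiplying by $\tau^2$ and using~\eqref{eq:identities} gives $\tau^2\sum_{j\in\cB}W_{ij}p_j\le\sum_{j\in\cH}W_{ij}p_jr_j^2$. Substituting this into~\eqref{eq:cs} proves~\eqref{eq:robustsum}.
\end{proof}

\begin{remark}[The constant and the cost of the rule]
Gaucher et al.\ \cite[Def.~3.1]{gaucher25} call a rule a $(\delta,\rho)$-robust summation if~\eqref{eq:robustsum} holds with $\rho\delta$ on the right for all nonnegative weights. They rule out $\rho<1$, attain $\rho=2$ with a practical rule, and attain $\rho=1$ only with knowledge of $\cB$. The proof above uses no normalization of the weights, so it gives $\rho=1$ without that knowledge.

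Equation~\eqref{eq:scale} need not be solved exactly. If bisection stops with discarded weight $\delta'\in[\delta,\bar\delta]$, the proof applies with $\delta'$ in place of $\delta$. All upper bounds below then hold with $\bar\delta$ in place of $\delta$.
\end{remark}

\subsection{ACG and ACG-Opt Algorithms}
The averaging routine has the parameters
\begin{equation}\label{eq:params}
h=\frac\omega{14},\qquad\eta=\frac{h^2}2,\qquad a=\sqrt{\eta\gamma},\qquad b_t=\min\Big\{1+\frac t2,\ \frac1a\Big\},\qquad c_t=a^2b_t .
\end{equation}
Since $\gamma\le2$, we have $a\le h\le1/14$, $b_t\ge1$, and $a^2\le c_t\le a$. Agent $i$ starts with $s_i^0=v_i^0$ equal to its input. In round $t=0,\dots,R-1$ it forms the convex combinations
\begin{equation}\label{eq:acg1}
q_i^t=\frac{(b_t-1)s_i^t+(1-c_t)v_i^t}{b_t-c_t},\qquad u_i^t=(1-c_t)v_i^t+c_tq_i^t .
\end{equation}
It sends $q_i^t$ to its neighbors, computes $\cS_i^t$ by Definition~\ref{def:retention}, and sets
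\begin{equation}\label{eq:acg2}
s_i^{t+1}=q_i^t+\eta\,\cS_i^t,\qquad v_i^{t+1}=u_i^t+b_t\eta\,\cS_i^t .
\end{equation}
The output is $\mathrm{ACG}_R(v^0)\triangleq v^R$.

ACG-Opt uses $\theta\triangleq(2\kappa)^{-1/2}$ and a common starting point $x_i^0=z_i^0=x^0$. Iteration $k$ is
\begin{align}
y_i^k&=\frac{x_i^k+\theta z_i^k}{1+\theta},&
\tilde z_i^k&=(1-\theta)z_i^k+\theta y_i^k-\frac\theta\mu\,g_i^k,\label{eq:opt1}\\
z^{k+1}&=\mathrm{ACG}_R(\tilde z^k),&
x_i^{k+1}&=(1-\theta)x_i^k+\theta z_i^{k+1},\label{eq:opt2}
\end{align}
where $g_i^k$ is the mean of $m_k\ge1$ gradient samples at $y_i^k$. The method keeps no gradient tracker, so the tracker drift that motivates the leak in \cite{dezhboro} does not arise.

\section{Properties of Accelerated Cauchy Gossip}\label{sec:acg}
We show that ACG contracts the spread and moves the honest mean only slightly. Assumption~\ref{as:network} is in force throughout, and every statement in this section holds for arbitrary Byzantine messages.

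Let $\bS^t,\bQ^t,\bU^t,\bV^t\in\R^{n_\cH\times d}$ stack the \emph{centered} honest variables; for example, row $i$ of $\bQ^t$ is $q_i^t-\bar q^t$. Matrices carry the Frobenius norm and inner product. Put $M=\eta\bL$ and $\inner{\mathbf X}{\mathbf Y}_M=\inner{\mathbf X}{M\mathbf Y}$. Every centered matrix satisfies
\begin{equation}\label{eq:sandwich}
a\|\mathbf X\|\le\|\mathbf X\|_M\le h\|\mathbf X\| .
\end{equation}

\begin{lemma}[Effective honest subsystem]\label{lem:subsystem}
The matrix with rows $\eta\,\cS_i^t$, $i\in\cH$, equals $-M\bQ^t+\bE^t$, where $\|\bE^t\|\le\varrho a\|\bQ^t\|_M$.
\end{lemma}
\begin{proof}
Row $i$ of $-M\bQ^t$ is $\eta\sum_{j\in\cH}W_{ij}(q_j^t-q_i^t)$. Summing~\eqref{eq:robustsum} over $i\in\cH$ gives
\[
\|\bE^t\|^2\le\eta^2\delta\sum_{i,j\in\cH}W_{ij}\|q_j^t-q_i^t\|^2=2\eta\delta\|\bQ^t\|_M^2=\varrho^2a^2\|\bQ^t\|_M^2.\qedhere
\]
\end{proof}

With the convention $b_{-1}=0$, define the energy
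\[
N_t\triangleq b_{t-1}^2\|\bS^t\|_M^2+\|\bV^t\|^2 .
\]

\begin{lemma}[One-step energy bound]\label{lem:energy}
For every $t\ge0$,
\begin{align}
b_t\|\bQ^t\|_M&\le\sqrt{(1+h^2)N_t},\label{eq:Qbound}\\
N_{t+1}&\le\Big(1-\frac{a\omega}2+a\,\mathbf 1\{t<2/a-1\}\Big)N_t .\label{eq:energy}
\end{align}
\end{lemma}
\begin{proof}
We drop the index $t$ and write $\alpha_1=b_{t-1}\|\bS\|_M$, $\alpha_2=\|\bV\|$, and $\beta=b\|\bQ\|_M$. Thus $N_t=\alpha_1^2+\alpha_2^2$.

\emph{The transmitted variable.} Since $b-c=b(1-a^2)$, equation~\eqref{eq:acg1} reads
\[
b\bQ=\frac{b-1}{1-a^2}\,\bS+\frac{1-c}{1-a^2}\,\bV .
\]
The second coefficient is at most $1$. The first is at most $b_{t-1}$: it vanishes for $t=0$, and for $t\ge1$ we have $b-1\le b_{t-1}-\frac12\le(1-a^2)b_{t-1}$. By~\eqref{eq:sandwich},
\begin{equation}\label{eq:beta}
\beta\le\alpha_1+h\alpha_2 ,
\end{equation}
and Cauchy--Schwarz gives~\eqref{eq:Qbound}.

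\emph{Splitting the step.} Let $\bE_\perp$ be the centered part of $\bE$, and put $\bG=M\bQ-\bE_\perp$. Then $\bS^{t+1}=\bQ-\bG$ and $\bV^{t+1}=\bU-b\bG$, so
\[
N_{t+1}=b^2\|\bQ\|_M^2+\|\bU\|^2-2b\inner\bU\bG+b^2\big(\|\bG\|^2+\|\bG\|_M^2-2\inner{M\bQ}\bG\big).
\]
Substitute $M\bQ=\bG+\bE_\perp$ in the last bracket. By~\eqref{eq:sandwich}, the bracket is at most
\[
-(1-h^2)\|\bG\|^2-2\inner{\bE_\perp}\bG\le\frac{\|\bE_\perp\|^2}{1-h^2}\le2\|\bE\|^2 .
\]
Hence $N_{t+1}\le A_1+A_2$, where
\[
A_1=b^2\|\bQ\|_M^2+\|\bU\|^2-2b\inner\bU\bQ_M,\qquad A_2=2b\|\bU\|\|\bE\|+2b^2\|\bE\|^2 .
\]

\emph{The honest part.} By~\eqref{eq:acg1}, $\bU-\bQ=(1-c)(\bV-\bQ)=(b-1)(\bQ-\bS)$. Since $2\inner{\bQ-\bS}\bQ_M\ge\|\bQ\|_M^2-\|\bS\|_M^2$, this gives
\[
2\inner\bU\bQ_M\ge(b+1)\|\bQ\|_M^2-(b-1)\|\bS\|_M^2 .
\]
Convexity and~\eqref{eq:sandwich} give $\|\bU\|^2\le(1-c)\|\bV\|^2+a^2b\|\bQ\|^2\le(1-c)\|\bV\|^2+b\|\bQ\|_M^2$. The multiples of $\|\bQ\|_M^2$ cancel, and we obtain
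\[
A_1\le b(b-1)\|\bS\|_M^2+(1-c)\|\bV\|^2 .
\]
We have $b(b-1)=0$ for $t=0$, and $b(b-1)\le(b-\frac12)^2\le b_{t-1}^2$ for $t\ge1$. Thus $A_1\le N_t$ always. If $t\ge2/a-1$, then $b_{t-1}=b=1/a$ and $c=a$, so $A_1\le(1-a)N_t$.

\emph{The adversarial part.} Lemma~\ref{lem:subsystem} gives $b\|\bE\|\le\varrho a\beta$. Also $\|\bU\|\le\alpha_2+a^2b\|\bQ\|\le\alpha_2+a\beta$. By~\eqref{eq:beta}, $2\beta\alpha_2\le(1+2h)N_t$. Using $\varrho<1$, $a\le h$, and~\eqref{eq:Qbound},
\[
A_2\le2\varrho a\beta\alpha_2+4a^2\beta^2\le a\big(\varrho+2h+4h(1+h^2)\big)N_t\le a(\varrho+7h)N_t=a\Big(1-\frac\omega2\Big)N_t .
\]
Adding the bounds on $A_1$ and $A_2$ proves~\eqref{eq:energy}.
\end{proof}

\begin{theorem}[Accelerated robust averaging]\label{thm:acg}
Under Assumption~\ref{as:network}, for all inputs, all Byzantine messages, and all $R\ge0$,
\begin{equation}\label{eq:avg}
\|\bar v^R-\bar v^0\|\le\chi\,D(v^0),\qquad D(v^R)\le\nu\,D(v^0),
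\end{equation}
where $\chi$ is given by~\eqref{eq:chi} and $\nu\triangleq3\exp(-\omega^2\sqrt\gamma\,R/80)$.
\end{theorem}
\begin{proof}
The indicator in~\eqref{eq:energy} is nonzero for at most $2/a$ values of $t$, and $N_0=n_\cH D(v^0)^2$. Therefore
\begin{equation}\label{eq:Ndecay}
\sqrt{N_t/n_\cH}\le e^{1-a\omega t/4}D(v^0).
\end{equation}
The spread bound follows, because $n_\cH D(v^R)^2\le N_R$ and $a\omega/4=\omega^2\sqrt\gamma/(56\sqrt2)\ge\omega^2\sqrt\gamma/80$.

For the mean, put $B_t=\max\{\|\bar s^t-\bar v^0\|,\|\bar v^t-\bar v^0\|\}$, so that $B_0=0$. Both $\bar q^t$ and $\bar u^t$ are convex combinations of $\bar s^t$ and $\bar v^t$. The rows of $M\bQ^t$ sum to zero, and the mean row of $\bE^t$ has norm at most $\|\bE^t\|/\sqrt{n_\cH}$. By~\eqref{eq:acg2}, $b_t\ge1$, Lemma~\ref{lem:subsystem}, and~\eqref{eq:Qbound},
\[
B_{t+1}\le B_t+\frac{b_t\|\bE^t\|}{\sqrt{n_\cH}}\le B_t+\varrho a\sqrt{1+h^2}\,\sqrt{N_t/n_\cH}.
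\]
We sum over $t$, using~\eqref{eq:Ndecay} and $\sum_{t\ge0}e^{-xt}\le1+1/x$:
\[
B_R\le e\sqrt{1+h^2}\,(4+a\omega)\,\frac\varrho\omega\,D(v^0)\le\frac{12\varrho}\omega\,D(v^0).\qedhere
\]
\end{proof}

\begin{remark}[Why the momentum grows gradually]
An error injected in round $t$ enters the mean with gain $b_t$. With the schedule~\eqref{eq:params}, the Dirichlet norm $\|\bQ^t\|_M$, which limits that error, has already fallen to order $\sqrt{N_0}/b_t$. The two factors cancel. Each round thus adds a relative bias $\cO(\sqrt\delta)$, and for $4\delta\le\gamma$ these contributions decay after $\cO(\gamma^{-1/2})$ rounds.
\end{remark}

\section{ACG-Opt: Convergence under Partial Isolation}\label{sec:convergence}
We now analyze~\eqref{eq:opt1}--\eqref{eq:opt2} without assuming that any Byzantine edge is ever removed. Assumptions~\ref{as:smooth}--\ref{as:network} hold throughout, and $(\zeta_*,\Lambda)$ are heterogeneity parameters. As in \cite{pu,dezhboro}, we derive coupled linear inequalities for three quantities. With $\psi^k\triangleq f(\bar x^k)-f^*+\frac\mu2\|\bar z^k-x^*\|^2$, they are
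\[
P^k\triangleq\mu\,\E[\psi^k],\qquad
C^k\triangleq4L^2\,\E\big[D(x^k)^2+D(z^k)^2\big],\qquad
T^k\triangleq\frac{\mu^2}{\theta^2}\,\E\big[D(\tilde z^k)^2\big].
\]
They measure the optimality gap, the consensus error, and the spread passed to ACG. All are finite, by induction on $k$ using~\eqref{eq:avg}. We write $d_k=\max\{D(x^k),D(z^k)\}$, so that $D(y^k)\le d_k$ and $4L^2\E[d_k^2]\le C^k$.

\subsection{One-Step Bounds}
\begin{lemma}[Optimality contraction]\label{lem:opt}
For every $k\ge0$,
\[
P^{k+1}\le\Big(1-\frac\theta2\Big)P^k+\frac{3\theta}2C^k+6\theta\chi^2T^k+\frac{2\theta^2\sigma^2}{n_\cH m_k}.
\]
\end{lemma}
\begin{proof}
Write $x,y,z$ for the honest means $\bar x^k,\bar y^k,\bar z^k$. Define
\[
\xi=\frac1{n_\cH}\sum_{i\in\cH}\big(g_i^k-\nabla f_i(y_i^k)\big),\qquad
\epsilon=\frac1{n_\cH}\sum_{i\in\cH}\Big(\nabla f_i(y_i^k)-\nabla f_i(y)-\frac\mu\theta\big(z_i^{k+1}-\tilde z_i^k\big)\Big).
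\]
Assumption~\ref{as:oracle} gives $\E[\xi\,|\,\cG^k]=0$ and $\E\|\xi\|^2\le\sigma^2/(n_\cH m_k)$. Smoothness and Theorem~\ref{thm:acg} give $\|\epsilon\|\le Ld_k+\chi(\mu/\theta)D(\tilde z^k)$, so
\begin{equation}\label{eq:ebound}
\E\|\epsilon\|^2\le\tfrac12C^k+2\chi^2T^k .
\end{equation}
Put $G=\nabla f(y)+\xi+\epsilon$, $w=(1-\theta)z+\theta y-x^*$, and $\alpha=\theta^2/\mu=1/(2L)$. Averaging the updates and using $x+\theta z=(1+\theta)y$, we find
\[
\bar z^{k+1}-x^*=w-\frac\theta\mu G,\qquad\bar x^{k+1}=y-\alpha G .
\]
Smoothness of $f$ then yields
\begin{equation}\label{eq:psi1}
\psi^{k+1}\le f(y)-f^*+\frac\mu2\|w\|^2-\theta\inner Gw-\alpha\inner{\nabla f(y)}G+\frac{3\alpha}4\|G\|^2 .
\end{equation}
The last two terms sum to $\alpha\inner{\xi+\epsilon}G-\frac\alpha4\|G\|^2\le\alpha\|\xi+\epsilon\|^2$. Since $\theta(z-y)=y-x$, we have $\theta w=\theta(y-x^*)+(1-\theta)(y-x)$. Strong convexity therefore gives
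\[
f(y)-f^*-\theta\inner{\nabla f(y)}w\le(1-\theta)(f(x)-f^*)-\frac{\theta\mu}2\|y-x^*\|^2 .
\]
Also $\|w\|^2\le(1-\theta)\|z-x^*\|^2+\theta\|y-x^*\|^2$. Inserting these bounds into~\eqref{eq:psi1},
\begin{equation}\label{eq:psi2}
\psi^{k+1}\le(1-\theta)\psi^k-\theta\inner{\xi+\epsilon}w+\frac{2\theta^2}\mu\big(\|\xi\|^2+\|\epsilon\|^2\big).
\end{equation}
The vector $w$ is $\cG^k$-measurable, so $\E\inner\xi w=0$. It is also a convex combination of $x-x^*$ and $z-x^*$, so $\frac\mu2\|w\|^2\le\psi^k$. By Young's inequality,
\[
-\theta\inner\epsilon w\le\frac{\theta\mu}4\|w\|^2+\frac\theta\mu\|\epsilon\|^2\le\frac\theta2\psi^k+\frac\theta\mu\|\epsilon\|^2 .
\]
Take expectations in~\eqref{eq:psi2}, multiply by $\mu$, and apply $\theta+2\theta^2\le3\theta$ and~\eqref{eq:ebound}. No independence between $\xi$ and $\epsilon$ is used.
\end{proof}

\begin{lemma}[Consensus contraction]\label{lem:cons}
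For every $k\ge0$, $\ C^{k+1}\le(1-\theta)C^k+2\nu^2T^k/\theta^2$.
\end{lemma}
\begin{proof}
Theorem~\ref{thm:acg} gives $D(z^{k+1})\le\nu D(\tilde z^k)$. By convexity, $D(x^{k+1})^2\le(1-\theta)D(x^k)^2+\theta D(z^{k+1})^2$. The claim follows from $1+\theta\le2$ and $4L^2\E[D(\tilde z^k)^2]=T^k/\theta^2$.
\end{proof}

\begin{lemma}[Spread of the local updates]\label{lem:spread}
For every $k\ge0$, $\ T^k\le6C^k+12\Lambda^2P^k+4\zeta_*^2+4\sigma^2/m_k$.
\end{lemma}
\begin{proof}
We first bound the gap at the extrapolated point. Let $\phi=f(\bar x^k)-f^*$ and $y'=(\bar x^k+\theta x^*)/(1+\theta)$. Convexity gives $f(y')-f^*\le\phi$, and hence $\|\nabla f(y')\|^2\le2L\phi$. The distance $r=\|\bar y^k-y'\|$ is at most $\theta\|\bar z^k-x^*\|$, so $\frac L2r^2\le\frac12(\psi^k-\phi)$. By smoothness and Cauchy--Schwarz,
\[
f(\bar y^k)-f^*\le\phi+r\sqrt{2L\phi}+\frac L2r^2=\Big(\sqrt\phi+r\sqrt{L/2}\Big)^2\le\frac32\psi^k .
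\]
Now split $g_i^k$ into $\nabla f_i(\bar y^k)$, the difference $\nabla f_i(y_i^k)-\nabla f_i(\bar y^k)$, and the noise. Since $\mu/\theta=2L\theta\le\sqrt2L$, equations~\eqref{eq:opt1} and~\eqref{eq:het} give
\[
\frac\mu\theta D(\tilde z^k)\le(1+\sqrt2)Ld_k+\Lambda\sqrt{3\mu\psi^k}+\zeta_*+\Big(\frac1{n_\cH}\sum_{i\in\cH}\|g_i^k-\nabla f_i(y_i^k)\|^2\Big)^{1/2}.
\]
The square of a sum of four terms is at most four times the sum of their squares. Taking expectations and using $(1+\sqrt2)^2\le6$ finishes the proof.
\end{proof}

\subsection{Main Result: Convergence of ACG-Opt}
We measure the error at the agents' own iterates:
\[
\cE^k\triangleq\frac1{n_\cH}\sum_{i\in\cH}\E\big[f(x_i^k)-f^*\big].
\]
This also controls the quantity studied in \cite{dezhboro}, since $\E\|\bar x^k-x^*\|^2\le2\cE^k/\mu$.

\begin{theorem}[Convergence of ACG-Opt]\label{thm:main}
Let Assumptions~\ref{as:smooth}--\ref{as:network} hold, and let $(\zeta_*,\Lambda)$ be heterogeneity parameters, for instance those of Lemma~\ref{lem:het}. Suppose that
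\begin{equation}\label{eq:budget}
2\delta\,(1+240\Lambda)^2\le\gamma
\end{equation}
and that the number of rounds per iteration satisfies
\begin{equation}\label{eq:R}
R\ge\frac{40}{\omega^2\sqrt\gamma}\,\ln\Big(9\,(2\kappa)^{3/2}\big(64+2\chi^{-2}\big)\Big).
\end{equation}
Then, for every adversary and every $k\ge0$,
\begin{equation}\label{eq:main}
\cE^k\le2\Big(1-\frac\theta4\Big)^k\cE^0+\frac{128\chi^2\zeta_*^2}\mu+\frac{2\theta\sigma^2}\mu\Big(\frac\theta{n_\cH}+16\chi^2\Big)\sum_{l=0}^{k-1}\frac{(1-\theta/4)^{k-1-l}}{m_l},
\end{equation}
where $\theta=(2\kappa)^{-1/2}$ and $\chi^2=288\,\delta/(\omega^2\gamma)$.
\end{theorem}
\begin{proof}
Let $\Gamma=2+64\chi^2$ and $\Phi^k=P^k+\Gamma C^k$. Condition~\eqref{eq:budget} is equivalent to $\chi\Lambda\le1/20$, and condition~\eqref{eq:R} is equivalent to $\Gamma\nu^2\le\theta^3\chi^2$. Lemmas~\ref{lem:opt} and~\ref{lem:cons} therefore give
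\[
\Phi^{k+1}\le\Big(1-\frac\theta2\Big)P^k+\Big((1-\theta)\Gamma+\frac{3\theta}2\Big)C^k+8\theta\chi^2T^k+\frac{2\theta^2\sigma^2}{n_\cH m_k}.
\]
Insert Lemma~\ref{lem:spread}. The coefficient of $P^k$ becomes $1-\frac\theta2+96\theta\chi^2\Lambda^2\le1-\frac\theta4$. The coefficient of $C^k$ becomes $(1-\theta)\Gamma+\theta(\frac32+48\chi^2)=(1-\frac\theta4)\Gamma$. Hence
\begin{equation}\label{eq:Phi}
\Phi^{k+1}\le\Big(1-\frac\theta4\Big)\Phi^k+32\theta\chi^2\zeta_*^2+2\theta\Big(\frac\theta{n_\cH}+16\chi^2\Big)\frac{\sigma^2}{m_k}.
\end{equation}
The common starting point gives $C^0=0$, and strong convexity gives $\Phi^0\le2\mu\cE^0$. By smoothness, $n_\cH^{-1}\sum_if(x_i^k)\le f(\bar x^k)+\frac L2D(x^k)^2$, so $\cE^k\le P^k/\mu+C^k/(8L)\le\Phi^k/\mu$. Unrolling~\eqref{eq:Phi} proves~\eqref{eq:main}.
\end{proof}

\begin{corollary}[Steady state and complexity]\label{cor:complexity}
In the setting of Theorem~\ref{thm:main}, suppose also that $4\delta\le\gamma$, and take the smallest $R$ allowed by~\eqref{eq:R}.
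\begin{enumerate}[label=(\alph*)]
\item If $m_k\to\infty$, then $\limsup_k\cE^k=\cO(\delta\zeta_*^2/(\gamma\mu))$. In particular, $\cE^k\to0$ when $\zeta_*=0$.
\item For $\varepsilon\in(0,\cE^0]$ and suitable batch sizes, ACG-Opt reaches error $\varepsilon+\cO(\delta\zeta_*^2/(\gamma\mu))$ with
\[
\cO\Big(\sqrt{\frac\kappa\gamma}\,\log\frac{\kappa\gamma}\delta\,\log\frac{4\cE^0}\varepsilon\Big)
\quad\text{rounds and}\quad
\cO\Big(\sqrt\kappa\log\frac{4\cE^0}\varepsilon+\frac{\sigma^2}{\mu\varepsilon}\Big(\frac1{n_\cH}+\frac{\sqrt\kappa\,\delta}\gamma\Big)\Big)
\]
gradient samples per agent.
\end{enumerate}
All implied constants are absolute.
\end{corollary}
\begin{proof}
Here $\chi^2=\Theta(\delta/\gamma)$ and $R=\cO(\gamma^{-1/2}\log(\kappa\gamma/\delta))$. Part (a) is immediate from~\eqref{eq:main}. For (b), choose
\[
K=\Big\lceil\frac4\theta\ln\frac{4\cE^0}\varepsilon\Big\rceil,\qquad
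\bar m=\frac{32\sigma^2}{\mu\varepsilon}\Big(\frac\theta{n_\cH}+16\chi^2\Big),\qquad
m_l=1+\big\lfloor\bar m(1-\theta/8)^{K-1-l}\big\rfloor .
\]
At $k=K$, the first term of~\eqref{eq:main} is at most $\varepsilon/2$. The last term vanishes if $\sigma=0$. Otherwise, $1-\theta/4\le(1-\theta/8)^2$ bounds the sum in~\eqref{eq:main} by $8/(\theta\bar m)$, so the last term is at most $\varepsilon/2$. The method uses $KR$ rounds and at most $K+8\bar m/\theta$ samples per agent.
\end{proof}

\begin{remark}[Consequences of Theorem~\ref{thm:main}]\label{rem:takeaways}
First, by Lemma~\ref{lem:het}, the budget~\eqref{eq:budget} allows $\delta$ of order $\gamma/\kappa^2$ under the assumptions of \cite{dezhboro}, and of order $\gamma/\kappa$ when the $f_i$ are convex. Under uniformly bounded heterogeneity it allows the whole range $2\delta<\gamma$.

Second, the honest agents can be made to agree to any precision. Lemma~\ref{lem:cons} gives $C^k\le2\nu^2\theta^{-3}\sup_lT^l$. Lemma~\ref{lem:spread} and~\eqref{eq:Phi} bound this supremum independently of $R$, while $\nu$ decays exponentially in $R$.

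Third, on the complete graph with equal weights one can take $\delta/\gamma=|\cB|/n_\cH$. For convex $f_i$, the accelerated rate then holds up to a Byzantine fraction of order $1/\kappa$, compared with $\kappa^{-3/2}$ in \cite{gaucher26}. The gain comes from bounding the heterogeneity by the function gap in~\eqref{eq:het} instead of the gradient norm. Since this section uses ACG only through~\eqref{eq:avg}, the argument also applies to a server with a robust aggregator, where $\nu=0$.
\end{remark}

\begin{remark}[Comparison with leaky gradient tracking]\label{rem:compare}
We use the notation of \cite[Sec.~5]{dezhboro}, with $\delta=\delta^\cB_{\max}$ and $\gamma=\lambda_2(\bL)$. Dropout can only reduce the Laplacian, so their contraction factor satisfies $1-\bar\sigma_p^2\le2\gamma$. Their budget requires $\delta^2<1/(8(K+1)N_1)$. The first and third rows of their linear system give
\[
N_1\ge\frac{a'_{31}\,b'_{(1),1}}{(1-a'_{11})(1-a'_{33})}\ge\frac{384\,\kappa^2n_\cH}{(1-\bar\sigma_p^2)^2},
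\qquad\text{hence}\qquad
\delta<\frac\gamma{27\kappa\sqrt{n_\cH(K+1)}}.
\]
The ratio of our budget to theirs is thus at least of order $\sqrt{n_\cH K}/\kappa$ in general, and $\sqrt{n_\cH K}$ for convex $f_i$. Their neighborhood contains the term $36\delta^2\tau^2/(\alpha\mu)^2$ with $\tau^2\ge8(K+1)N_0$. This term grows with the horizon, and it does not vanish when the local objectives share a minimizer. Finally, their contraction rate is at best $1-\alpha\mu/4$, with $\alpha\le4\gamma^2/(90L)$. The corresponding factor $\kappa/\gamma^2$ in the round count becomes $\sqrt{\kappa/\gamma}\,\log(\kappa\gamma/\delta)$ in Corollary~\ref{cor:complexity}.
\end{remark}

\section{The Resilience Accuracy Tradeoff}\label{sec:lower}
We now prove limits that hold for algorithms of any form. The agents may know $W$ and all problem parameters, and may send messages of any size, but they do not know $\cB$. The arguments adapt the covering construction of Fischer et al.\ \cite{fischer} and the two-world constructions of \cite{karimireddy,allouah}. The threshold $2\delta<\gamma$ was already shown to be necessary in \cite{gaucher25}, for a closely related criterion.

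\subsection{A Hard Network}
\begin{lemma}[Grid network]\label{lem:grid}
Let $0<2\delta\le\gamma\le1/4$. There is a regular graph with Metropolis weights whose agents split into groups $V_0,\dots,V_\ell$ of equal size, such that $2\le\ell\le2\gamma/\delta$ and every group is a $(\delta,\gamma)$-admissible Byzantine set.
\end{lemma}
\begin{proof}
Let $N=\lceil1/\delta\rceil\ge8$ and $\ell=\lceil\gamma N\rceil$. Then $2\le\ell\le\gamma/\delta+5/4\le2\gamma/\delta$ and $\ell\le N/2$. Arrange the agents in $\ell+1$ rows of length $N-\ell$, and take the rows as the groups. Join two agents if they share a row or a column. Every degree is $N-1$, so every Metropolis weight is $1/N$.

If one row is Byzantine, each honest agent has one Byzantine neighbor, of weight $1/N\le\delta$. The honest graph is the Cartesian product of complete graphs on $\ell$ and $N-\ell$ vertices. It is connected, and its nonzero Laplacian eigenvalues are $\ell/N$, $(N-\ell)/N$, and $1$. Thus $\lambda_2(\bL)=\ell/N\ge\gamma$.
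\end{proof}

On this network we give data to every agent and let all agents follow the protocol. The same execution can be read in two ways: as \emph{World~0}, where $\cB=V_0$, and as \emph{World~1}, where $\cB=V_1$. The groups $V_2,\dots,V_\ell$ are honest in both worlds and form a fraction $(\ell-1)/\ell$ of the honest agents.

\subsection{Limits of Robust Averaging}
Call a deterministic $R$-round routine a \emph{$(\chi,\nu)$-averager on $W$} if it satisfies~\eqref{eq:avg} for all inputs, all $(\delta,\gamma)$-admissible sets $\cB$, and all Byzantine messages. Here $\chi$ and $\nu$ are arbitrary finite constants. If all honest inputs are equal, such a routine must output their common value.

\begin{proposition}[Optimality of ACG]\label{prop:lb_avg}
In each of the following cases there is a matrix $W$ on which every $(\chi,\nu)$-averager satisfies the stated bound.
\begin{enumerate}[label=(\alph*)]
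\item If $\gamma\le2\delta\le2/3$, then $\nu\ge1$.
\item If $0<2\delta\le\gamma\le1/4$, then $\chi^2+\nu^2\ge\delta/(2\gamma)$.
\item If $1\le R\le(12\gamma)^{-1/2}$, then $\nu\ge1/\sqrt2$.
\end{enumerate}
\end{proposition}
\begin{proof}
\textbf{(a)} Take a triangle with edge weights $\delta$. Each single agent is an admissible Byzantine set, since the remaining edge has $\lambda_2=2\delta$. Run two copies of each agent's program on the six-cycle $1,2,3,1',2',3'$, with inputs $0,0,0,1,1,1$. Any two adjacent copies see a valid execution on the triangle, in which the third agent is Byzantine and simulates the other four copies. Hence the pair $(2,3)$ outputs $0$ and the pair $(1',2')$ outputs $1$. The pair $(3,1')$ then has inputs $(0,1)$ and outputs $(0,1)$, so $\nu\ge1$.

\textbf{(b)} Use Lemma~\ref{lem:grid}, with input $1$ on $V_0$ and input $0$ elsewhere. World~0 forces the groups $V_2,\dots,V_\ell$ to output $0$. In World~1 the honest inputs have mean $1/\ell$ and squared spread $(\ell-1)/\ell^2$. The mean squared distance of the honest outputs from $1/\ell$ is at least $(\ell-1)/\ell^3$. By~\eqref{eq:avg}, it is at most $(\chi^2+\nu^2)(\ell-1)/\ell^2$. Thus $\chi^2+\nu^2\ge1/\ell\ge\delta/(2\gamma)$.

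\textbf{(c)} Take a path of $4R$ honest agents with edge weights $1/3$. Then $\lambda_2=\frac43\sin^2\frac\pi{8R}\ge1/(12R^2)\ge\gamma$. Give input $0$ to the left half and input $1$ to the right half, so the squared spread is $1/4$. Within $R$ rounds, the outer $R$ agents on each side learn nothing from the other half. They therefore output their own inputs, and the squared spread of the outputs is at least $1/8$.
\end{proof}

\subsection{Limits of Robust Optimization}
For a possibly randomized algorithm with outputs $\hat x_i$, let $\cE=n_\cH^{-1}\sum_{i\in\cH}\E[f(\hat x_i)-f^*]$. We allow any number of rounds, and each agent may know its own objective exactly.

\begin{proposition}[Optimality of the floor and the budget]\label{prop:lb_opt}
Let $0<2\delta\le\gamma\le1/4$, and consider any algorithm on the network of Lemma~\ref{lem:grid}.
\begin{enumerate}[label=(\alph*)]
\item For any $\mu,\zeta_*>0$, there are an admissible set $\cB$, an attack, and convex quadratic objectives with $L=\mu$ and heterogeneity parameters $(\zeta_*,0)$, such that
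\[
\cE\ge\frac{\delta\,\zeta_*^2}{16\,\gamma\mu}.
\]
\item For any $\mu,\cE^0>0$, there are an admissible set $\cB$, an attack, and convex quadratic objectives with $\zeta_*=0$, $\Lambda^2\le\kappa\le2\gamma/\delta$, and initial gap $f(0)-f^*=\cE^0$, such that $\cE\ge\cE^0/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
We work in dimension one. In both parts, the honest objective in World~$j$ satisfies $f(x)-f^*=\frac\mu2(x-x_j^*)^2$ for some $x_j^*$. The agents in $V_2,\dots,V_\ell$ have the same outputs in both worlds, and $(x-x_0^*)^2+(x-x_1^*)^2\ge\frac12(x_0^*-x_1^*)^2$ for every $x$. Hence, in at least one world,
\begin{equation}\label{eq:twoworld}
\cE\ge\frac{\ell-1}\ell\cdot\frac\mu8\,(x_0^*-x_1^*)^2 .
\end{equation}

\textbf{(a)} Give $V_0$ the objective $\frac\mu2(x-v)^2$ and all other agents the objective $\frac\mu2x^2$, where $v=\ell\zeta_*/(\mu\sqrt{\ell-1})$. At every point, the spread of the honest gradients is $0$ in World~0 and $\zeta_*$ in World~1. The minimizers are $x_0^*=0$ and $x_1^*=v/\ell$. By~\eqref{eq:twoworld}, $\cE\ge\zeta_*^2/(8\mu\ell)\ge\delta\zeta_*^2/(16\gamma\mu)$.

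\textbf{(b)} Choose $v$ with $\mu v^2/2=\cE^0$. Give $V_0$ the objective $\frac{\ell\mu}2(x-v)^2$, give $V_1$ the objective $\frac{\ell\mu}2(x+v)^2$, and give all other agents the zero function. In both worlds $\kappa=\ell$, and~\eqref{eq:het} holds with equality for $\zeta_*=0$ and $\Lambda^2=\ell-1$. The minimizers are $x_0^*=-v$ and $x_1^*=v$. By~\eqref{eq:twoworld}, $\cE\ge\frac{\ell-1}\ell\cE^0\ge\cE^0/2$.
\end{proof}

Part (a) matches the floor in Corollary~\ref{cor:complexity}. Part (b) shows that no algorithm can guarantee convergence to that floor once $\delta\ge2\gamma/\Lambda^2$ or, for convex local objectives, once $\delta\ge2\gamma/\kappa$. The budget~\eqref{eq:budget} therefore has the right order in $\gamma$ and $\Lambda$.

\section{Discussion and Conclusion}\label{sec:conclusion}
Cauchy retention bounds the adversary's influence by the Dirichlet energy of the honest agents, with the best possible constant. This inequality is strong enough to accelerate gossip throughout the range $2\delta<\gamma$. The optimization method built on it replaces the fixed-horizon guarantee of \cite{dezhboro} by a bound that holds at every iteration. Together with the lower bounds, it shows that the worst-case error floor and the tolerable adversarial presence are both governed by $\delta/\gamma$. On a graph, this ratio plays the role that the Byzantine fraction plays for a server.

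\textbf{Limitations and future directions.}
Our guarantees concern a new algorithm and do not sharpen the analysis of the method of \cite{dezhboro} itself. The agents must know $\delta$, $\gamma$, $L$, and $\mu$, and the graph is static. The constants are large, and we report no experiments. The lower bounds are worst-case over networks, and they do not address the dependence on the margin $\omega$. For nonconvex local objectives, a gap remains between the sufficient budget $\gamma/\kappa^2$ and the necessary budget $\gamma/\kappa$. The round count exceeds the optimal adversary-free order of \cite{scaman} by the factor $\log(\kappa\gamma/\delta)$, and we do not claim that the sample term $\sqrt\kappa\,\delta\sigma^2/(\gamma\mu\varepsilon)$ is optimal. Closing these gaps and treating time-varying graphs are natural next steps.

\end{document}
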